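# A Short Proof of Local Quadratic Convergence for Block-Jacobi Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Kleinsteuber showed that a block-Jacobi method with Newton steps converges locally quadratically to an exact non-symmetric joint diagonalizer, provided that this diagonalizer is essentially unique. We give a short, self-contained proof, with each sweep visiting all ordered index pairs. One matrix identity shows that the Hessian of the off-norm cost splits along the blocks, and that a singular block would produce a second exact diagonalizer. The underlying theorem on manifolds, for a nondegenerate minimum, a smooth family of parameterizations and Hessian-orthogonal blocks, then follows from a Taylor expansion in a single chart. The collinearity criterion for uniqueness is recovered by comparing matrix entries.

**Key words:** Joint diagonalization, essential uniqueness, block-Jacobi method, Newton step, local quadratic convergence.

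## 1 Introduction

Joint diagonalization of matrices is a standard tool in blind source separation and array processing, cf. [1]. In *Non-symmetric Joint Diagonalization (NsJD)*, the transformations applied on the left and on the right are independent. Shen and Kleinsteuber [2] proposed a block-Jacobi algorithm for this problem and established its local quadratic convergence to an exact, essentially unique solution. They characterize uniqueness by a collinearity measure, compute the Hessian of the cost function, and relate its block determinants to that measure. They then quote from [3] a convergence theorem on manifolds, which is Theorem 1 of [2].

Both parts of this argument have classical roots. Block iterations are usually analyzed by differentiating the iteration map, cf. [4], and cf. Hüper [5] for Jacobi methods on manifolds. One shows that the partial steps are smooth, identifies their derivatives as projections, and applies the chain rule. A general version appears in [6, Sect. 2]. The uniqueness criterion is known from tensor decompositions, cf. [7]. Its usual proof forms an invertible linear combination of the matrices and studies joint eigenspaces, cf. [2, 8]; for a proof by rank arguments, see [9, App. B]. In the symmetric case, Afsari [10] related uniqueness to the sensitivity of the solution.

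This note proves the convergence result of [2], together with the general theorem it quotes, using only linear algebra and Taylor's formula. The results belong to [2, 3], and our contribution consists of three shortcuts.

- Within one block, the linearized diagonalization equations are exact. Uniqueness therefore gives a definite Hessian directly, without a collinearity measure or determinants.
- In a chart where the Hessian is the inner product, a Newton step visibly deletes one component of the error, up to second order. This is the projection mechanism of [4–6], read off without differentiating the step or the sweep.
- The uniqueness criterion, which the convergence proof no longer needs, follows from one entrywise equation, without eigenspaces or case distinctions.

For the general theorem, our comparison is with the differentiation argument just described. We have not compared with the text of the proof in [3].

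## 2 Essential uniqueness of the diagonalizer

Let $m\ge2$, let $Gl(m)$ be the group of invertible complex $m\times m$ matrices, and let $e_1,\dots,e_m$ be the standard basis. We are given

$$C_i=A_L\Omega_iA_R^{\mathsf H},\qquad i=1,\dots,n, \tag{1}$$

with $A_L,A_R\in Gl(m)$ and diagonal $\Omega_i$. A *joint diagonalizer* is a pair $(X_L,X_R)\in Gl(m)^2$ for which all $\Delta_i:=X_L^{\mathsf H}C_iX_R$ are diagonal. One example is $(A_L^{-\mathsf H},A_R^{-\mathsf H})$. Let $\mathcal G(m)$ be the group of pairs $(D_1P,D_2P)$, where $D_1,D_2$ are invertible diagonal matrices and $P$ is a permutation matrix.

**Definition 1.** *The joint diagonalizer is* essentially unique *if any two joint diagonalizers differ by right multiplication with an element of $\mathcal G(m)$.*

We collect the diagonal entries in the vectors

$$z_j:=\big((\Omega_i)_{jj}\big)_{i=1}^n,\qquad d_j:=\big((\Delta_i)_{jj}\big)_{i=1}^n .$$

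The condition $\rho(\Omega_1,\dots,\Omega_n)<1$ of [2] says that the $z_j$ are pairwise linearly independent.

Let $\mathfrak{off}(m)$ be the space of matrices with zero diagonal, and let $\Theta=(\theta_{jk})$ and $\Xi=(\xi_{jk})$ belong to it. Replacing a joint diagonalizer by $(X_L(I+\Theta),X_R(I+\Xi))$ turns $\Delta_i$ into

$$(I+\Theta)^{\mathsf H}\Delta_i(I+\Xi)=\Delta_i+L_i+\Theta^{\mathsf H}\Delta_i\Xi,\qquad L_i:=\Theta^{\mathsf H}\Delta_i+\Delta_i\Xi . \tag{2}$$

The linear term $L_i$ has zero diagonal, and its other entries are

$$\big((L_i)_{kj}\big)_{i=1}^n=\overline{\theta_{jk}}\,d_j+\xi_{kj}\,d_k . \tag{3}$$

This vector depends only on the component of $(\Theta,\Xi)$ in the *block*

$$W_{jk}:=\big\{(\theta\,e_je_k^{\mathsf T},\ \xi\,e_ke_j^{\mathsf T})\ \big|\ \theta,\xi\in\mathbb C\big\},\qquad j\ne k .$$

These are the search spaces $V_{jk}\times V_{kj}$ of [2], and $\mathfrak{off}(m)^2=\bigoplus_{j\neq k}W_{jk}$.

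**Lemma 1.** *The following are equivalent.*

*(a) The joint diagonalizer is essentially unique.*

*(b) For every joint diagonalizer, the $d_j$ are pairwise linearly independent.*

*(c) The $z_j$ are pairwise linearly independent.*

*Proof.* (a)⇒(b). Suppose that $\bar\theta d_j+\xi d_k=0$ with $j\ne k$ and $(\theta,\xi)\neq0$, and let $(\Theta,\Xi)$ be the corresponding element of $W_{jk}$. Then $L_i=0$ by (3). The last term of (2) also vanishes, since it contains the factor $e_j^{\mathsf T}\Delta_ie_k=0$. Thus the unipotent pair $(I+\Theta,I+\Xi)$ leads to another joint diagonalizer. This pair is not in $\mathcal G(m)$, because one of its members has $m+1$ nonzero entries.

(b)⇒(c). For $(A_L^{-\mathsf H},A_R^{-\mathsf H})$ we have $d_j=z_j$.

(c)⇒(a). Write a joint diagonalizer as $(A_L^{-\mathsf H}S^{\mathsf H},A_R^{-\mathsf H}T^{-1})$ with $S,T\in Gl(m)$. Then $S\Omega_i=\Delta_iT$ for all $i$, that is,

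$$s_{jk}\,z_k=t_{jk}\,d_j\qquad\text{for all }j,k .$$

No row of $S$ is zero and no $z_k$ is zero, so no $d_j$ is zero. Hence $S$ and $T$ have the same zero pattern. Two nonzero entries in row $j$ would make two of the $z_k$ multiples of $d_j$, contrary to (c). By invertibility, the common pattern is that of a permutation matrix, and so $(S^{\mathsf H},T^{-1})\in\mathcal G(m)$. ∎

Only (a)⇒(b) is needed to deduce convergence from uniqueness.

## 3 The off-norm cost near a diagonalizer

As in [2], let $Op(m)$ be $Gl(m)$ modulo column scaling. We represent its points by matrices with unit columns, which are determined up to a unitary diagonal factor on the right. These factors do not affect the cost function

$$f:Op(m)^2\to\mathbb R,\qquad f(X_L,X_R)=\frac14\sum_{i=1}^n\big\|\operatorname{off}(X_L^{\mathsf H}C_iX_R)\big\|_F^2 .$$

Here $\operatorname{ddiag}$ and $\operatorname{off}$ denote the diagonal and off-diagonal parts of a matrix.

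For small $Z\in\mathfrak{off}(m)$, let $\mu_X(Z)$ be $X(I+Z)$ with its columns normalized. This is a local parameterization of $Op(m)$ around the class of $X$, with smooth inverse

$$Y\mapsto X^{-1}Y\operatorname{ddiag}(X^{-1}Y)^{-1}-I . \tag{4}$$

For pairs $\mathcal X=(X_L,X_R)$ and $\mathcal Z=(\Theta,\Xi)$, all operations are taken componentwise.

Let $\mathcal X^*$ be a joint diagonalizer with unit columns. The off-diagonal part of (2) is $L_i+O(\|\mathcal Z\|^2)$, and normalization multiplies each entry by $1+O(\|\mathcal Z\|)$. Hence (3) gives

$$f(\mu_{\mathcal X^*}(\mathcal Z))=\frac14\sum_{j\ne k}\big\|\overline{\theta_{jk}}\,d_j+\xi_{kj}\,d_k\big\|^2+O(\|\mathcal Z\|^3). \tag{5}$$

Each summand is a quadratic form on its own block $W_{jk}$, and it is positive definite there if $d_j$ and $d_k$ are independent. With Lemma 1, this proves the following.

**Lemma 2.** *The blocks $W_{jk}$ are mutually orthogonal for the Hessian of $f\circ\mu_{\mathcal X^*}$ at $0$. If the joint diagonalizer is essentially unique, this Hessian is positive definite.*

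## 4 Convergence of the block-Jacobi method

Now let $f$ be a smooth function on any $N$-dimensional manifold $M$, and let $x^*\in M$. A *smooth family of local parameterizations* is a smooth map $(x,v)\mapsto\mu_x(v)\in M$, defined near $(x^*,0)\in M\times\mathbb R^N$, such that $\mu_x(0)=x$ and each $\mu_x$ is a local diffeomorphism at $0$. Some regularity in $x$ is necessary even for Newton's method with a single block, cf. [11]. Fix a decomposition $\mathbb R^N=V_1\oplus\dots\oplus V_r$.

**Algorithm 1** *(One block-Jacobi sweep).* For $l=1,\dots,r$:

> *Step 1:* At the current point $x$, define $\varphi:=f\circ\mu_x|_{V_l}$.
>
> *Step 2:* Find the Newton step $v\in V_l$ from $\mathrm D^2\varphi(0)(v,\cdot)=-\mathrm D\varphi(0)$.
>
> *Step 3:* Replace $x$ by $\mu_x(v)$.

The equation in Step 2 involves no basis or inner product on $V_l$, so we may choose these freely.

**Theorem 1** ([3]; Theorem 1 of [2]). *Let $x^*$ be a local minimum of the smooth function $f$ with nondegenerate Hessian, and let $\mu$ be a smooth family of local parameterizations. Suppose that the subspaces $T_0\mu_{x^*}(V_l)$ are mutually orthogonal for the Hessian. Then repeated sweeps, started close enough to $x^*$, are well defined and converge quadratically to $x^*$.*

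*Proof.* Use $\mu_{x^*}$ as a chart, so that $x^*=0$ and $\mu_0(v)=v$, and assume $f(0)=0$. The Hessian at $0$ is positive definite. Take it as the inner product, with norm $|\cdot|$. Then $f(x)=\frac12|x|^2+O(|x|^3)$, and the decomposition $x=x_1+\dots+x_r$ with $x_l\in V_l$ is orthogonal.

The identities $\mu_x(0)=x$ and $\mu_0(v)=v$ determine the linear part of $\mu$. With $t:=|x|+|v|$, we obtain

$$\mu_x(v)=x+v+O(t^2),\qquad f(\mu_x(v))=\tfrac12|x+v|^2+R(x,v), \tag{6}$$

where $R$ is smooth and $O(t^3)$. By Taylor's formula, the first derivatives of $R$ are $O(t^2)$ and its second derivatives are $O(t)$. So at $v=0$, the function $\varphi$ has gradient $x_l+O(|x|^2)$ and Hessian $I+O(|x|)$. For small $x$ the Newton step therefore exists and satisfies

$$v=-x_l+O(|x|^2),\qquad\text{whence}\qquad \mu_x(v)=x-x_l+O(|x|^2). \tag{7}$$

By induction on $l$, the first $l$ steps of a sweep from a small $x$ are defined and lead to the point $x_{l+1}+\dots+x_r+O(|x|^2)$, which is again $O(|x|)$. The full sweep thus ends at a point $x^+$ with $|x^+|\le c|x|^2$, where $c$ does not depend on $x$. If also $c|x|\le\frac12$, then $|x^+|\le\frac12|x|$, so the estimate applies to all later sweeps and the iterates converge to $0$. ∎

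The NsJD algorithm of [2] is Algorithm 1 with the cost and parameterizations of Section 3 and the blocks $W_{jk}\cong\mathbb R^4$. A sweep must visit all ordered pairs $j\neq k$, as in the tangent space decomposition of [2]. The loop printed there reads $j<k$, which, taken literally, would never change the first column of $X_L$. One may also keep $j<k$ and use the blocks $W_{jk}\oplus W_{kj}$. The proof below covers both readings.

**Theorem 2** ([2]). *Let the $C_i$ be as in (1), with an essentially unique joint diagonalizer $\mathcal X^*$; equivalently, let $\rho(\Omega_1,\dots,\Omega_n)<1$. Then the NsJD algorithm, sweeping over all blocks, converges locally quadratically to the class of $\mathcal X^*$ in $Op(m)^2$.*

*Proof.* Normalize the columns of $\mathcal X^*$, and represent each nearby class by the unique pair of the form $\mathcal X=\mu_{\mathcal X^*}(\mathcal Z)$ in it. The maps $\mu_{\mathcal X}$ then form a smooth family. Since $f\ge0=f(\mathcal X^*)$, Lemma 2 shows that Theorem 1 applies.

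The algorithm may carry a different representative $\mathcal X\mathcal D$, with $\mathcal D$ a pair of unitary diagonal matrices. However,

$$\mu_{\mathcal X\mathcal D}(\mathcal Z)=\mu_{\mathcal X}(\mathcal D\mathcal Z\mathcal D^{-1})\,\mathcal D ,$$

and $\mathcal Z\mapsto\mathcal D\mathcal Z\mathcal D^{-1}$ maps each block linearly onto itself, preserving the Frobenius norm. The two Newton steps correspond under this map, so they lead to the same class. ∎

The estimate (7) also covers two variants of these statements.

*Remark 1 (Exact block minimization).* Theorem 1 remains true if $v$ is the minimizer of $\varphi$ on a fixed, sufficiently small closed ball around $0$ in $V_l$. Indeed, for small $x$, (6) shows that the Hessian of $\varphi$ is at least $\frac12I$ on this ball and that $g:=\nabla\varphi(-x_l)=O(|x|^2)$. Hence

$$0\ge\varphi(v)-\varphi(-x_l)\ge-|g|\,|v+x_l|+\tfrac14|v+x_l|^2 .$$

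This gives $|v+x_l|\le4|g|$, so (7) holds and the rest of the proof is unchanged.

*Remark 2 (Convergence of the matrices).* The experiments in [2] measure the Frobenius distance from the iterates $\mathcal X^{(s)}$ to their limit. Under the assumptions of Theorem 2, this distance also decreases quadratically.

To see this, write $\mathcal X^{(s)}=\mu_{\mathcal X^*}(\mathcal Z_s)\mathcal D_s$ and $\varepsilon_s:=\|\mathcal Z_s\|_F$. For a close enough start, $\varepsilon_{s+1}\le\varepsilon_s/2$. By (7), the sweep from $\mathcal X^{(s)}$ moves the matrices by $O(\varepsilon_s)$. They therefore converge to a pair $\mathcal X^*\mathcal D_\infty$, with error $\eta_s=O(\varepsilon_s)$. Conversely, the map (4) at $\mathcal X^*$ is locally Lipschitz and sends $\mathcal X^{(s)}\mathcal D_\infty^{-1}$ to $\mathcal Z_s$ and $\mathcal X^*$ to $0$, so $\varepsilon_s=O(\eta_s)$. Hence $\eta_{s+1}=O(\varepsilon_s^2)=O(\eta_s^2)$.
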